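# Sharp limits of robust synchronization for unstable parabolic multi-agent systems that exchange only boundary outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how robustly identical, unstable, linear one-dimensional reaction–diffusion agents can be synchronized when they share nothing but boundary outputs. Each agent has diffusivity $\alpha$ and growth rate $p>0$, is actuated at one end, and is sensed at the other. The agents track a reference with unknown input over a directed graph of depth $R$, under in-domain, Dirichlet, Robin and sensor disturbances. Over all causal protocols, the least max-norm disturbance gain is $\exp\big(\tfrac12\sqrt{pR/\alpha}+O(\log(1+R))\big)$. A linear periodic protocol with a common clock attains this value and gives exponential input-to-state stability. Over linear time-invariant protocols the least gain is $\exp\big(\sqrt{pR/(\pi\alpha)}+O(R^{1/4})\big)$, which has a strictly larger exponent. For Lipschitz protocols based on relative outputs, the first law persists without a reference and with exact sensors, with $R$ the graph radius and remainder $O(\log N)$ for $N$ agents. In that setting, identical time-invariant linear controllers on a directed cycle of even length have gain at least exponential in $N$.

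## 1 Introduction

Synchronizing controllers are now known for many multi-agent systems (MASs) governed by partial differential equations (PDEs). Examples include consensus of diffusion equations [4, 15], cooperative output regulation of unstable parabolic agents [5], and input-to-state stability (ISS) of networks of wave equations [1]. These works construct a protocol and analyze it. They do not determine the best robustness that a network allows.

Bi, Zheng, Zhu and Zhang [3] asked how parabolic agents can be synchronized with little communication under disturbances about which nothing is known. They proved max-norm ISS estimates on a directed cycle, including the case of Dirichlet disturbances. Their agents are stable, each receives the reference signal directly, and each has a second actuator at the sensed end. We study their question without these three features, so that the exchanged outputs have to produce the synchronization.

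Limitations of scale are well documented for finite-dimensional agents under linear time-invariant (LTI) control [13, 14, 17, 19]. Closest to the present problem, Pates and Yamamoto [14] showed that no fixed compensator handles an unstable agent in bidirectional strings of every length. Farnam and Sarlette [6] treated identical nonlinear time-varying controllers for double integrators. Their argument needs a fixed update period, which gives information a finite speed.

Two difficulties arise for parabolic agents.

- For lower bounds, no finite speed is available. Diffusion transmits signals instantly, and the controllers may be arbitrarily fast, nonlinear and different from one another.
- For design, an agent must pass information on long before it has corrected its own state. Its output is the only channel for doing so.

Let $p>0$ be the growth rate of an agent, $\alpha$ its diffusivity, $L=\alpha^{-1/2}$, and $R$ the depth of the graph. The contributions are as follows.

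1. Over all causal protocols, with sensor errors and the reference input counted as disturbances, the optimal max-norm gain is $e^{\frac L2\sqrt{pR}}$ up to a factor polynomial in $R$. An explicit linear periodic protocol attains it, given a common clock and knowledge of the depths.
2. Over LTI protocols, the sharp constant in the exponent is $1/\sqrt\pi$ instead of $1/2$.
3. For Lipschitz protocols based on relative outputs, the first law holds without a reference and without sensor errors, up to a factor polynomial in the number $N$ of agents. On a directed cycle of even length, identical LTI controllers have gain at least $e^{cN-C}$.
4. The optimal gain is $O(R)$ if $p\le0$ or if the sensed end is also actuated.

The square root has a simple explanation. An input of size $\Gamma$ needs a time $\tau\approx L^2/(4\log\Gamma)$ to become visible above unit noise at the other end of an agent. While information crosses $R$ agents, an uncorrected error grows by $e^{pR\tau}$. Equating this with $\Gamma$ gives the first law.

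Several tools have classical origins. Signalling through the plant goes back to [20], and periodic decentralized feedback to [2]. Chains of indistinguishable executions come from distributed computing [8]. Poisson integrals and hyperbolic geometry were applied to feedback limitations in [9] and [12]. An uncontrolled root is used for synchronization in [11].

Section 2 states the problem. Section 3 gives the design and the main results. Section 4 treats well-posedness, Section 5 contains the proofs, and Section 6 concludes.

*Notation.* The max-norms on $C([0,1])$ and $\mathbb R^m$ are $\|\cdot\|$ and $|\cdot|$, and $a_+=\max\{a,0\}$. A hat denotes the Laplace transform and $*$ denotes causal convolution. A transfer function acts on a signal by convolution with its kernel. The square root is the principal one. The positive constants $c,C$ and those in $O(\cdot)$ depend only on the coefficients of one agent and, where it appears, on $\sigma$. They never depend on the graph.

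## 2 Problem Setting and Preliminaries

Consider nodes $i=0,\dots,N$ described by

$$
\begin{aligned}
u^{(i)}_t&=\alpha u^{(i)}_{xx}-\lambda(x)u^{(i)}+f^{(i)}(x,t),\qquad x\in(0,1),\ t>0,\\
u^{(i)}(0,t)&=U^{(i)}(t)+d_0^{(i)}(t),\\
u^{(i)}_x(1,t)&=-l\,u^{(i)}(1,t)+d_1^{(i)}(t),\\
z^{(i)}(t)&=u^{(i)}(1,t).
\end{aligned}\tag{1}
$$

Here $\alpha>0$, $l\ge0$, and $\lambda\in C^1([0,1])$ has arbitrary sign. Node $0$ is the reference: $U^{(0)}=0$, and its input $r:=d_0^{(0)}$ is unknown to the agents. The tracking errors are $\widetilde u^{(i)}=u^{(i)}-u^{(0)}$.

The nodes form a directed graph in which no edge enters $0$ and every node is reachable from $0$. The *depth* of $i$ is $\operatorname{dist}(0,i)$, and $R$ is the largest depth. For each in-neighbor $j\in\mathcal N_i$, agent $i$ receives $z^{(j)}+\nu^{(i,j)}$, where $\nu^{(i,j)}$ is a sensor error.

The initial data and the disturbances $f^{(i)},d_0^{(i)},d_1^{(i)},\nu^{(i,j)}$ are continuous. Let $\delta(t)$ be the largest absolute value taken by any disturbance up to time $t$. Controls are piecewise continuous and left-continuous, and solutions are defined by the Green function. Thus the outputs are continuous and the Dirichlet condition holds at every $t>0$.

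A *protocol* assigns to each agent a causal map that computes $U^{(i)}$ from the received signals, the agent's own state, and its own $f^{(i)},d_0^{(i)},d_1^{(i)}$. The maps may depend on $i$ and on the whole graph, and no regularity is assumed. A protocol is *LTI* if its maps are linear and commute with right shifts in time. It is *relative* if it uses only the signals $z^{(j)}-z^{(i)}+\nu^{(i,j)}$.

The *gain* of a protocol is the least $\Gamma$ such that, for zero initial data and all disturbances, the closed loop has a global solution and every such solution satisfies

$$
\max_i\|\widetilde u^{(i)}(\cdot,t)\|\le\Gamma\,\delta(t),\qquad t\ge0. \tag{2}
$$

The gain is infinite if there is no such number. Let $\Gamma^*$ and $\Gamma^*_{\rm LTI}$ be its infima over all protocols and over LTI protocols.

We recall some Sturm–Liouville facts. The operator $\alpha\varphi''-\lambda\varphi$ with $\varphi(0)=\varphi'(1)+l\varphi(1)=0$ has eigenvalues $p:=p_1>p_2>\cdots$, with $p_k=-\alpha\pi^2(k-\frac12)^2+O(1)$. Its $L^2$-normalized eigenfunctions $\varphi_k$ are uniformly bounded and satisfy $\varphi_k'(0)\ne0$ and $\inf_k|\varphi_k(1)|>0$. We take $\varphi_1>0$ on $(0,1]$.

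Let $v$ solve the equation of one agent with source $f$, Dirichlet datum $a$ and Robin datum $b$. Its modes $X_k[v]=\int_0^1v\varphi_k\,dx$ satisfy

$$
\dot X_k=p_kX_k+\alpha\varphi_k'(0)a+\alpha\varphi_k(1)b+\int_0^1f\varphi_k\,dx. \tag{3}
$$

If $a$ is the only nonzero datum, then $v(1,\cdot)=g*a$, and $g\ge0$ by the maximum principle. Put

$$
P=\hat g,\qquad \psi(t)=\int_0^tg,\qquad L=\alpha^{-1/2}.
$$

We have $1/P(s)=\Phi(0,s)$, where $\alpha\Phi''=(s+\lambda)\Phi$, $\Phi(1)=1$ and $\Phi'(1)=-l$. Hence $1/P$ is entire and its zeros are the $p_k$. A solution is called *free* if $f=a=b=0$.

**Lemma 2.1.** *Let $|f|,|a|,|b|\le\bar d$ on $[t_0,t]$.*

*(a) $\|v(\cdot,t)\|\le Ce^{C(t-t_0)}(\|v(\cdot,t_0)\|+\bar d)$.*

*(b) If $p_{m+1}<-\sigma<0$, then $v^\perp=v-\sum_{k\le m}X_k\varphi_k$ satisfies*
$$
\|v^\perp(\cdot,t)\|\le C\big(e^{-\sigma(t-t_0)}\|v^\perp(\cdot,t_0)\|+\bar d\big).
$$

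*(c) There are $\kappa_0,\kappa_1,\ldots\in L^2(0,1)$ such that every free solution starting at time $0$ satisfies*
$$
X_k(0)=\int_0^1\kappa_k(\theta)v(1,\theta)\,d\theta,\quad
v(1,2)=\int_0^1\kappa_0(\theta)v(1,\theta)\,d\theta,\quad
\|v(\cdot,1)\|\le C\|v(1,\cdot)\|_{L^2(0,1)}. \tag{4}
$$

*(d) Let $p>0$. Then*
$$
|1/P(s)|\le Ce^{L\operatorname{Re}\sqrt s}\ \ (s\in\mathbb C),\qquad
|P(s)|\le Ce^{-L\operatorname{Re}\sqrt s}\ \ (\operatorname{Re}s\ge0,\ |s|\ge2p), \tag{5}
$$
$$
\psi(t)\ge c\sqrt t\,e^{-L^2/(4t)},\qquad |g(t)|+|g'(t)|\le Ct^{-4}e^{-L^2/(4t)}\qquad(0<t\le2), \tag{6}
$$
*and $ce^{pt}\le\psi(t)\le Ce^{pt}$ for $t\ge1$.*

*Proof.* For (a), compare $\pm v$ with $(\|v(\cdot,t_0)\|+\bar d)e^{C(t-t_0)}(1+x^2)$.

For free solutions, (b) follows from (a) when $t-t_0\le1$ and from the eigenfunction expansion otherwise. In general, split the data into unit time intervals, apply (a) on each, and sum a geometric series.

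For (c), Fattorini and Russell [7] provide a family $q_k\in L^2(0,1)$, biorthogonal to the functions $e^{p_kt}$, with $\|q_k\|_{L^2}\le Ce^{|p_k|/2}$. Since $v(1,t)=\sum_kX_k(0)\varphi_k(1)e^{p_kt}$, we take $\kappa_k=q_k/\varphi_k(1)$ and $\kappa_0=\sum_ke^{2p_k}q_k$. The last bound in (4) follows by summing the expansion at time $1$.

The standard asymptotics $\Phi(0,s)=\cosh(L\sqrt s)+O(|s|^{-1/2}e^{L\operatorname{Re}\sqrt s})$, see [16, Ch. 1], give (5). The function $e^{-\|\lambda\|t}\operatorname{erfc}(Lx/(2\sqrt t))$ is a subsolution for the unit step input as long as $l\sqrt{\pi\alpha t}\le1$. Together with the monotonicity of $\psi$, this gives the first bound in (6).

The second bound in (6) needs proof only for small $t$. Invert the Laplace transform on $s=s_0+\mathrm i\omega$ with $s_0=L^2/(4t^2)$, where $\operatorname{Re}\sqrt s\ge\max\{\sqrt{s_0},\sqrt{|\omega|/2}\}$. Splitting the integral at $|\omega|=8s_0$ gives the bound $Cs_0^2e^{s_0t-L\sqrt{s_0}}$, as required. The estimates for $t\ge1$ follow from (3), (b) and the positivity of $\psi$. ∎

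## 3 Controller Design and Main Results

### 3.1 Controller Design

Let $p>0$. Fix a decay rate $\sigma>0$ and an integer $m$ with $p_{m+1}<-\sigma$. Put

$$
\tau=\min\Big\{1,\frac{L}{2\sqrt{pR}}\Big\},\qquad D=3m+2,\qquad G_n=e^{pn\tau}.
$$

Each agent of depth $n$ chooses one in-neighbor of depth $n-1$, its *parent*. It uses only the noisy measurement of the parent's output minus its own. It works in rounds that start at $t_n^k=n\tau+kD$, $k\ge0$. Let $y(\theta)$ be its measurement at time $t_n^k+\theta$.

At $\theta=3j$, for $j=1,\dots,m$, the agent computes

$$
c^k_{n,j}=e^{p_jD}\int_0^1\kappa_j(\theta)y(\theta)\,d\theta
+e^{p_j\tau}G_{n-1}\Big(y(3j)-\int_0^1\kappa_0(\theta)y(3j-2+\theta)\,d\theta\Big) \tag{7}
$$

and at once applies the pulse

$$
U(t_n^k+\theta)=\frac{c^k_{n,j}}{G_n\psi(\tau)},\qquad 3j<\theta\le3j+\tau. \tag{8}
$$

For $D-1<\theta\le D$ it applies the linear combination of $e^{-p_1\theta},\dots,e^{-p_m\theta}$ for which

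$$
\alpha\varphi_j'(0)\int_0^De^{p_j(D-\theta)}U(t_n^k+\theta)\,d\theta=c^k_{n,j},\qquad j=1,\dots,m. \tag{9}
$$

This combination is found by inverting a fixed Gram matrix. At all other times $U=0$. We call (7)–(9) the *relay protocol*.

**Remark 1.** The number $c^k_{n,j}$ is the change that the agent will make in its $j$-th mode during the round. The pulse announces this change before it is made, and the bracket in (7) reads the parent's announcement. Information therefore advances by one edge in time $\tau$, although a round lasts a time $D$. Each agent needs the model, a common clock, its depth and $R$.

### 3.2 Main Results

The first result is an ISS estimate for the relay protocol.

**Theorem 3.1.** *Let $p>0$ and $\sigma>0$. Under the relay protocol the closed loop has a unique solution, and for all $t\ge0$*

$$
\max_i\|\widetilde u^{(i)}(\cdot,t)\|\le CR^{5/4}e^{\frac L2\sqrt{pR}}
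\Big(e^{-\sigma(t-R\tau)_+}\max_i\|\widetilde u^{(i)}(\cdot,0)\|+\delta(t)\Big). \tag{10}
$$

The second result shows that no protocol improves the exponent.

**Theorem 3.2.** *Let $p>0$. On every graph of depth $R$,*

$$
c\,e^{\frac L2\sqrt{pR}}\le\Gamma^*\le CR^{5/4}e^{\frac L2\sqrt{pR}}.
$$

**Remark 2.** The lower bound lets each agent know its own state and the disturbances acting on it, so no local disturbance observer can remove it. The upper bound uses one relative output per agent. Neither bound depends on $N$, and the exponent involves only the largest of the unstable eigenvalues.

The third result determines the cost of restricting the design to LTI protocols.

**Theorem 3.3.** *Let $p>0$. On every graph of depth $R$,*

$$
L\sqrt{pR/\pi}-C\le\log\Gamma^*_{\rm LTI}\le L\sqrt{pR/\pi}+CR^{1/4}.
$$

*The upper bound is achieved by a relative protocol whose convolution controllers depend on the depth.*

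**Remark 3.** Thus $\Gamma^*_{\rm LTI}=(\Gamma^*)^{2/\sqrt\pi+o(1)}$ as $R\to\infty$. By contrast, in centralized discrete-time rejection of bounded disturbances, linear time-varying controllers do no better than LTI controllers [18].

The fourth result concerns synchronization without a reference. Remove node $0$, let $N\ge2$, and set all sensor errors to zero. Assume that the graph has a spanning tree, and let $R=\min_j\max_i\operatorname{dist}(j,i)$ be its *radius*. The gain is now defined by (2) with $\max_{i,j}\|u^{(i)}-u^{(j)}\|$ on the left.

A relative protocol with maps $\mathcal K_i$ is *Lipschitz* if $\mathcal K_i0=0$ and, for every $T$, there is $M_T$ such that

$$
\sup_{[0,t]}|\mathcal K_iy-\mathcal K_i\bar y|\le M_T\sup_{[0,t]}|y-\bar y|,\qquad t\le T.
$$

No bound on $M_T$ is imposed. Let $\Gamma^*_{\rm syn}$ be the infimum of the gains of these protocols.

**Theorem 3.4.** *Let $p>0$. In the reference-free problem with exact sensors:*

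*(i) $\ \frac L2\sqrt{pR}-C\log N\le\log\Gamma^*_{\rm syn}\le\frac L2\sqrt{pR}+C\log(1+R)$. In particular, $\log\Gamma^*_{\rm syn}=\frac L2\sqrt{pN}+O(\log N)$ on the directed cycle.*

*(ii) On the directed cycle with $N$ even, let $U^{(i)}=\mu*(z^{(i-1)}-z^{(i)})$ for all $i$, where $\mu$ is a real measure on $[0,\infty)$ whose Laplace transform converges absolutely in some half-plane. Then the gain satisfies $\log\Gamma\ge cN-C$.*

The last result returns to the tracking problem. It shows that superpolynomial growth needs both instability and a distance between actuator and sensor.

**Proposition 3.5.** *If $p<0$, then $\Gamma^*\le C$. If $p=0$, then $\Gamma^*\le CR$. If $p>0$ and each agent may also add a control to its Robin condition, then some relative protocol has gain at most $CR$.*

## 4 Well-Posedness Analysis

The following proposition covers the relay protocol and the convolution controllers used below, all of which are Lipschitz. The weights $h_i$ are needed in Section 5.4.

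**Proposition 4.1.** *Consider a Lipschitz relative protocol. For continuous $\zeta^{(i)}$, $\nu^{(i,j)}$ and $h_i:[0,T]\to[0,1]$, the system*

$$
z^{(i)}=\zeta^{(i)}+h_i\cdot\Big(g*\mathcal K_i\big((z^{(j)}-z^{(i)}+\nu^{(i,j)})_{j\in\mathcal N_i}\big)\Big) \tag{11}
$$

*has a unique continuous solution on $[0,T]$. It is bounded by a multiple of $\max|\zeta|+\max|\nu|$, where the multiple depends on the protocol and on $T$.*

*Proof.* In the norm $\max_{i,t}e^{-st}|z^{(i)}(t)|$, the right-hand side has Lipschitz constant at most $2M_TP(s)$. This tends to zero as $s\to+\infty$, so the contraction principle applies. ∎

Taking $h_i=1$ and letting $\zeta^{(i)}$ be the output of the uncontrolled node gives existence and uniqueness for the closed loop.

## 5 Stability Analysis

### 5.1 ISS Analysis for the Relay Protocol

*Proof of Theorem 3.1.* An agent is influenced only by its ancestors. It therefore suffices to treat a path, whose nodes we label by depth. By causality, we may assume that the disturbances are bounded by a constant $\delta$ for all time. Put $\delta_0=\delta+\max_i\|\widetilde u^{(i)}(\cdot,0)\|$, and $\delta_k=\delta$ for $k\ge1$.

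Let $X=(X_1,\dots,X_m)$, $\Lambda=\operatorname{diag}(p_1,\dots,p_m)$, $c_n^k=(c^k_{n,j})_j$ and $c_0^k=0$. Define

$$
E_n^k=X[u^{(n-1)}-u^{(n)}](t_n^k),\qquad Y_n^k=X[u^{(0)}-u^{(n)}](t_n^k).
$$

**Step 1: Identify the measured quantities.** Use the local time $\theta$ of agent $n$. The parent's pulses occupy the intervals $(3j-\tau,3j]$, and its final input lies in $(3m,D)$.

Neither node applies a control during $(0,1]$. On this interval $u^{(n-1)}-u^{(n)}$ is a free solution plus $O(\delta)$, by Lemma 2.1(a). By (4), the first integral in (7) is the $j$-th component of $E_n^k$ plus $O(\delta)$.

During $(3j-2,3j]$ the only control is the parent's $j$-th pulse, which starts no earlier than $3j-1$. The bracket in (7) annihilates free solutions by (4). By (8), it therefore equals $c^k_{n-1,j}/G_{n-1}+O(\delta)$. Consequently

$$
c_n^k=e^{\Lambda D}E_n^k+e^{\Lambda\tau}c_{n-1}^k+O(G_n\delta). \tag{12}
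$$

**Step 2: Apply recursion along the path.** By (3), (9) and (12),

$$
E_n^{k+1}=e^{\Lambda D}E_n^k+e^{\Lambda\tau}c_{n-1}^k-c_n^k+O(\delta)=O(G_n\delta).
$$

Neither node applies a control before $t_n^0=n\tau$, so (3) gives $|E_n^0|\le CG_n\delta_0$. Thus $|E_n^k|\le CG_n\delta_k$ for all $k$. The parent applies no control during $(t_{n-1}^k,t_n^k]$, so

$$
Y_n^k=e^{\Lambda\tau}Y_{n-1}^k+E_n^k+O(\delta).
$$

Divide this identity and (12) by $G_n$, and note that $e^{\Lambda\tau}$ has norm $e^{p\tau}$. Induction on $n$ yields

$$
|c_n^k|+|Y_n^k|\le CnG_n\delta_k. \tag{13}
$$

**Step 3: Estimate the state.** Let $B=R(e^{pR\tau}+1/\psi(\tau))$. By (8), (9), (13) and (3), we have $|U^{(n)}|+|X[\widetilde u^{(n)}]|\le CB\delta_k$ during round $k$. The bound with $k=0$ also holds before the first round.

Round $0$ ends by time $R\tau+D$. Apply Lemma 2.1(b) first from time $0$ and then from time $R\tau+D$. This proves (10) with the factor $CB$. Finally, (6) and the choice of $\tau$ give $B\le CR^{5/4}e^{\frac L2\sqrt{pR}}$. ∎

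*Proof of Proposition 3.5.* For $p<0$, use zero controls and Lemma 2.1(b) with $m=0$.

For $p=0$, take $m=1$ and $\tau=0$, and omit the pulses and the second term of (7). Then $c_n^k=E_n^k+O(\delta)$ and $E_n^k=Y_n^k-Y_{n-1}^k$. Hence

$$
Y_n^{k+1}=Y_n^k-c_n^k+O(\delta)=Y_{n-1}^k+O(\delta).
$$

So $|Y_n^k|+|c_n^k|\le Cn\delta$, and (3) and Lemma 2.1(b) give the claim.

For $p>0$, let $w$ be the response to a unit step in the Robin condition. It is nonnegative and nondecreasing in time. The maximum principle gives $0<\|w(\cdot,t)\|\le Cw(1,t)$ for $0<t\le1$.

Take $\tau=1/R$ and send the pulses through the Robin input, with $w(1,\tau)$ in place of $\psi(\tau)$. Include their contribution to the modes on the left of (9). Each control is determined by earlier measurements, and Steps 1 and 2 are unchanged, now with $G_n\le e^p$. The inputs of round $k$ create a state of size at most $C|c_n^k|\le CR\delta$ during that round. Afterwards its part $v^\perp$ decays at rate $\sigma$. Summing over the rounds, and using (13) for the first $m$ modes, gives the claim. ∎

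### 5.2 Lower Bound for Arbitrary Protocols

Let $S_n$ be the set of nodes of depth at least $n$. The next lemma says that the agents of $S_n$ cannot distinguish the rest of the network from sensor errors.

**Lemma 5.1.** *Let a protocol have finite gain. Fix a solution with zero initial data in which $r$ is the only nonzero disturbance, and let $z^{(j)}$ be its outputs. For $1\le n\le R$, keep the states and controls of the nodes in $S_n$ and replace all the others by zero. The result is a closed-loop solution whose only disturbances are*

$$
\nu^{(i,j)}=\begin{cases}z^{(j)},&i\in S_n,\ j\notin S_n,\\-z^{(j)},&i\notin S_n,\ j\in S_n,\\0,&\text{otherwise.}\end{cases}
$$

*Each nonzero error equals $\pm z^{(j)}$ for some $j\in S_{n-1}$. For $n=1$, each equals $z^{(0)}$.*

*Proof.* With no disturbances, (2) forces the solution to vanish. Hence every controller maps zero data to the zero control. In the new configuration, the agents in $S_n$ have the same data as before, and all other agents have zero data. All the control laws are therefore satisfied. The last two assertions hold because depth increases by at most one along an edge and no edge enters $0$. ∎

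*Proof of Theorem 3.2.* The upper bound follows from Theorem 3.1. For the lower bound, let a protocol have gain $\Gamma<\infty$. Take $r\equiv1$ and no other disturbance, so that $z^{(0)}=\psi$. Define

$$
a_n(t)=\max_{j\in S_n}\ \max_{[0,t]}|z^{(j)}|.
$$

**Step 1: Bound the speed of propagation.** Apply (2) at $x=0$ to the solution of Lemma 5.1. This gives

$$
|U^{(i)}(t)|\le\Gamma a_{n-1}(t),\qquad i\in S_n.
$$

In particular $U^{(i)}(t)\to0$ as $t\to0$. The original solution satisfies $|U^{(i)}-1|\le\Gamma$, so $\Gamma\ge1$.

Since $g\ge0$ and $a_{n-1}$ is nondecreasing, we also obtain $a_n\le\Gamma\,g*a_{n-1}$. Moreover, $a_0\le\psi+\Gamma\le C\Gamma e^{pt}$. For every $s>p$, induction gives

$$
a_R(t)\le C\Gamma\,(\Gamma P(s))^Re^{st}. \tag{14}
$$

**Step 2: Compare with the reference.** By Lemma 2.1(d), there is a constant $C_1$ such that $\psi(t_*)\ge2\Gamma$ at $t_*=(\log\Gamma+C_1)/p$. By (2), $a_R(t_*)\ge\Gamma$. For $R\ge2$, take $s=pR$ in (14) and use (5):

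$$
1\le C\big(C\Gamma^2e^{-L\sqrt{pR}}\big)^R.
$$

This is the claimed bound. For $R=1$ it follows from $\Gamma\ge1$. ∎

### 5.3 Robustness Analysis for Time-Invariant Protocols

For $K>0$ and $\operatorname{Re}s>0$, define

$$
J(K,s)=\frac1\pi\int_{\mathbb R}\big(L\sqrt{|\omega|/2}-K\big)_+\frac{s}{s^2+\omega^2}\,d\omega .
$$

The integrand vanishes for $|\omega|\le\omega_K:=2K^2/L^2$, and

$$
\int_{\omega_K}^\infty\big(L\sqrt{\omega/2}-K\big)\,\omega^{-2}\,d\omega=\frac{L^2}{2K}.
$$

For real $x>0$ it follows that

$$
\Big(1-\frac{x^2}{\omega_K^2}\Big)\frac{xL^2}{\pi K}\le J(K,x)\le\frac{xL^2}{\pi K}. \tag{15}
$$

We also use the Poisson–Jensen inequality [10, Ch. II]. If $H\not\equiv0$ is bounded and analytic in the right half-plane, then

$$
\log|H(p)|\le\frac1\pi\int_{\mathbb R}\log|H(\mathrm i\omega)|\,\frac{p}{p^2+\omega^2}\,d\omega. \tag{16}
$$

*Proof of Theorem 3.3.*

**Step 1: Prove the lower bound.** Let an LTI protocol have finite gain $\Gamma=e^K$. By Section 5.2, $K\ge0$. Linearity and (2) imply that solutions are unique.

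On continuous disturbances that vanish at time $0$, the closed-loop maps are linear, shift-invariant and bounded as in (2). By the Riesz representation theorem they are convolutions with measures. In particular, the transfer functions from the sensor errors to a fixed $U^{(i)}$ or $z^{(i)}$ are analytic for $\operatorname{Re}s>0$ and continuous up to the imaginary axis. The sum of their moduli is at most $\Gamma$.

Take $r(t)=te^{-t}$ and no other disturbance, and put $H_i=\hat z^{(i)}/\hat z^{(0)}$. By Lemma 5.1 with $n=1$, $H_i$ extends to $\operatorname{Re}s\ge0$ with $|H_i|\le\Gamma$. The signal $z^{(i)}-z^{(0)}$ is bounded, so its transform $(H_i-1)P\hat r$ has no pole at $p$. Hence $H_i(p)=1$.

Lemma 5.1 for general $n$, together with $\hat z^{(i)}=P\hat U^{(i)}$, gives

$$
\max_{i\in S_n}|H_i|\le\Gamma|P|\max_{j\in S_{n-1}}|H_j|,\qquad \max_{i\in S_1}|H_i|\le\Gamma|P|.
$$

For an agent $i$ of depth $R$, we conclude that $|H_i|\le\min\{\Gamma,(\Gamma|P|)^R\}$ on the imaginary axis.

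Put $K'=K+C_0$, with $C_0$ so large that $\omega_{K'}\ge2p$ and $e^{C_0}$ exceeds the constant in (5). Then

$$
\log|H_i(\mathrm i\omega)|\le K'-R\big(L\sqrt{|\omega|/2}-K'\big)_+ .
$$

By (16), $RJ(K',p)\le K'$. By (15), $pRL^2/\pi\le K'^2+C$. This proves the lower bound.

**Step 2: Construct a filter.** We may assume that $R$ is large, since a design for depth $R$ also serves smaller depths. Put

$$
K=L\sqrt{pR/\pi},\qquad\eta=R^{-1/2},\qquad\varsigma=s+\eta,\qquad\mathbb H=\{\operatorname{Re}s>-\eta\},
$$

and define on $\mathbb H$

$$
W(s)=\frac{\exp\big(-J(K,\varsigma)-L\sqrt\varsigma/R\big)}{1+\varsigma/R}.
$$

The function $\operatorname{Re}J(K,\cdot)$ is the Poisson integral of $(L\sqrt{|\omega|/2}-K)_+$, and $\operatorname{Re}\sqrt\varsigma$ is that of $\sqrt{|\omega|/2}$. Hence $\operatorname{Re}J(K,\varsigma)\ge(L\operatorname{Re}\sqrt\varsigma-K)_+$. For $1\le q\le R$ we have $q\ge1-q/R\ge0$, and therefore

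$$
|W(s)|^q\le\frac{e^{(1-q/R)K}\,e^{-L\operatorname{Re}\sqrt\varsigma}}{|1+\varsigma/R|}. \tag{17}
$$

Now let $p_1,\dots,p_m$ be the nonnegative eigenvalues. By (15), $0\le-\log W(p_j)\le\varepsilon:=(K+C)/R$ for $j\le m$.

**Step 3: Interpolate at these eigenvalues.** Define

$$
\rho_q(s)=1+\sum_{j\le m}\big(W(p_j)^{-q}-1\big)\prod_{k\le m,\,k\ne j}\frac{(s-p_k)(p_j+2)}{(p_j-p_k)(s+2)}.
$$

Then $\rho_q(p_j)=W(p_j)^{-q}$. On $\mathbb H$ we have $|\rho_q|\le Ce^{q\varepsilon}$ and $|\rho_1^{\pm1}|\le e^{C\varepsilon}$. Let $b=\lceil R^{3/4}\rceil$ and

$$
T_n=\begin{cases}W\rho_b\,\rho_1^{1-b},&b\mid n,\\ W\rho_1,&\text{otherwise.}\end{cases}
$$

Thus $T_n(p_j)=1$ for all $n$ and $j\le m$.

For $1\le k\le n\le R$, the product $F=F_{k,n}=T_k\cdots T_n$ equals $W^q\rho_b^a\rho_1^{q-ab}$. Here $q=n-k+1$, and $a$ counts the multiples of $b$ in $[k,n]$, so $|q-ab|<b$. The rational factor is therefore bounded by

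$$
\exp\big(q\varepsilon+CR/b+Cb\varepsilon\big)\le\exp\big(qK/R+CR^{1/4}\big).
$$

Combining this with (17) and (5) gives

$$
|F|+|F/P|\le\frac{M}{|1+\varsigma/R|}\quad\text{on }\mathbb H,\qquad M=e^{K+CR^{1/4}}.
$$

Both $F-1$ and $F/P$ vanish at $p_1,\dots,p_m$. Hence the functions

$$
F,\qquad \frac FP,\qquad\frac{F-1}{s-p_j},\qquad\frac{F}{(s-p_j)P} \tag{18}
$$

belong to the Hardy space $H^2(\mathbb H)$, with norms at most $CMR$. By the Paley–Wiener theorem and the Cauchy–Schwarz inequality, their kernels have $L^1$ norms at most $CMR\eta^{-1/2}\le CMR^2$.

**Step 4: Close the loop.** Choose parents as in Section 3.1 and label a path by depth. Agent $n$ measures $y_n=z^{(n-1)}-z^{(n)}+\nu_n$ and applies

$$
w_n=y_n+T_nw_n,\qquad U^{(n)}=(T_n/P)\,w_n.
$$

The first equation is a Volterra equation with an integrable kernel, so this defines a causal LTI controller.

Let $\zeta_n$ be the output of node $n$ without control, and put $\xi_n=\zeta_{n-1}-\zeta_n+\nu_n$. Since $z^{(n)}=T_nw_n+\zeta_n$, we get $w_1=\xi_1$ and $w_n=T_{n-1}w_{n-1}+\xi_n$. Therefore

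$$
U^{(n)}=\sum_{k\le n}\frac{F_{k,n}}P\,\xi_k,\qquad
z^{(n)}-z^{(0)}=\sum_{k\le n}\big((F_{k,n}-1)\xi_k+\nu_k\big).
$$

By (3) and Lemma 2.1(b), $\xi_k=\xi_{k,0}+\sum_{j\le m}e^{p_j\cdot}*\xi_{k,j}$ with $|\xi_{k,j}(t)|\le C\delta(t)$ for $0\le j\le m$. The kernel bounds for (18) then give

$$
|U^{(n)}(t)|+|z^{(n)}(t)-z^{(0)}(t)|\le CMR^3\delta(t).
$$

For $t\ge1$, split $\widetilde u^{(n)}$ on $[t-1,t]$ into a free solution and a forced solution starting from zero. Lemma 2.1(a) bounds the forced part, and the last inequality in (4) then bounds the free part. For $t\le1$, Lemma 2.1(a) suffices. Thus the gain is at most $CMR^3$, which proves the upper bound. ∎

### 5.4 Robustness Analysis for Synchronization without a Reference

*Proof of Theorem 3.4(i).* For the upper bound, choose a node that realizes the radius, leave it uncontrolled, and apply the relay protocol with that node as the reference.

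For the lower bound, let a Lipschitz relative protocol have gain $\Gamma<\infty$. Taking $d_0^{(1)}\equiv1$ as the only disturbance and letting $t\to0$ shows that $\Gamma\ge1$. We may therefore assume that $R$ is large. Put $\tau=L/(2\sqrt{pR})$ and $T=(R-1)\tau$.

A *scenario* is a solution on $[0,T]$ with zero initial data and only in-domain disturbances. Its *size* is $\delta(T)$. Let $A(\delta)$ be the supremum of $|z^{(1)}(T)|$ over scenarios of size at most $\delta$. By Proposition 4.1, $A$ is finite and $A(\delta)\to0$ as $\delta\to0$.

If every agent receives the disturbance $\varphi_1/\|\varphi_1\|$, all relative outputs and all controls vanish. Hence

$$
A(1)\ge c(e^{pT}-1)\ge c\,e^{\frac L2\sqrt{pR}}. \tag{19}
$$

**Step 1: Define masks.** Fix $\chi\in C^2([0,1])$ with $\chi(0)=0$, $\chi(1)=1$ and $\chi'(1)=-l$. Let $\gamma\in C^1([0,T])$ with $\gamma(0)=0$. The in-domain disturbance

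$$
\mathcal M\gamma=\chi\gamma'-(\alpha\chi''-\lambda\chi)\gamma
$$

adds $\chi\gamma$ to the state of an agent, and so adds $\gamma$ to its output.

**Step 2: Remove the disturbances one at a time.** Start from a scenario $0$ of size at most $\delta$, with disturbances $f^{(i)}$. We construct scenarios $j=1,\dots,N$ and mark their signals by a subscript $j$.

At stage $j$, put $n_i=\min\{\operatorname{dist}(j,i),R\}$. Choose smooth cutoffs $0\le\varrho_i\le1$ with $|\varrho_i'|\le2\tau^{-2}$, equal to $1$ up to time $n_i\tau$ and to $0$ after time $n_i\tau+\tau^2$. To pass from scenario $j-1$ to scenario $j$, subtract the original $f^{(j)}$ at agent $j$, and add at each agent $i\ne j$ the mask $\mathcal M\gamma_i$ with

$$
\gamma_i=-\varrho_i\cdot\big(g*\Delta U^{(i)}\big),\qquad\Delta U^{(i)}=U_j^{(i)}-U_{j-1}^{(i)}.
$$

The definition is implicit, but the resulting equations for the outputs have the form (11). Indeed, for $i\ne j$ they read

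$$
z_j^{(i)}=z_{j-1}^{(i)}+(1-\varrho_i)\cdot\big(g*\Delta U^{(i)}\big), \tag{20}
$$

and the equation for $i=j$ has $h_j=1$. Proposition 4.1 gives a solution. The corresponding $\gamma_i$ are $C^1$ because $g$ is smooth and $g(0)=0$. Thus scenario $j$ exists.

**Step 3: Estimate the masks.** By (20), the output of agent $i$ is unchanged up to time $n_i\tau$. Each in-neighbor $k$ of $i$ has $n_k\ge n_i-1$. By causality, $\Delta U^{(i)}=0$ up to time $(n_i-1)\tau$ for $i\ne j$.

By the definition of the radius, some agent has $n_i=R$. Its control and output are unchanged on all of $[0,T]$. Let $\bar\delta$ be the largest size of the scenarios $0,\dots,N$. In both scenarios $j-1$ and $j$, compare any agent $i$ with this unchanged agent at $x=0$ and at $x=1$. This gives

$$
|\Delta U^{(i)}|\le2\Gamma\bar\delta,\qquad|z_j^{(i)}-z_{j-1}^{(i)}|\le2\Gamma\bar\delta\qquad\text{on }[0,T]. \tag{21}
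$$

On the support of $\varrho_i$, the input $\Delta U^{(i)}$ has acted for a time at most $\tau+\tau^2$. By (6), each mask is bounded by

$$
C\Gamma\bar\delta\,\tau^{-2}\int_0^{\tau+\tau^2}(|g|+|g'|)\le\beta\,\Gamma\bar\delta,\qquad\beta:=CR^{5/2}e^{-\frac L2\sqrt{pR}}.
$$

**Step 4: Iterate.** If $N\beta\Gamma>1/4$, the claim follows because $R<N$. Otherwise the masks at any agent sum to at most $\bar\delta/4$. Then $\bar\delta\le\delta+\bar\delta/4$, so $\bar\delta\le4\delta/3$. Scenario $N$ contains only masks and has size at most $\delta/3$. Summing (21) over $j$ gives

$$
A(\delta)\le\tfrac83N\Gamma\delta+A(\delta/3).
$$

Iteration yields $A(1)\le4N\Gamma$, and (19) completes the proof. ∎

*Proof of Theorem 3.4(ii).* Let $\Gamma=e^K<\infty$. Since $K\ge0$, we may assume that $N\ge14$.

**Step 1: Find omitted values.** Let $\vartheta\ne1$ be an $N$-th root of unity. By linearity we may use the complex disturbances $f^{(i)}=\vartheta^{-i}a(t)\varphi_1$. The states then have the form $\vartheta^{-i}u$ and sum to zero, so each is bounded by $C\Gamma\sup_{[0,t]}|a|$.

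Up to the factor $\varphi_1(1)$, the transfer functions from $a$ to the output and the control of agent $N$ are

$$
\frac{\Sigma_\vartheta}{s-p}\quad\text{and}\quad\frac{\Sigma_\vartheta-1}{(s-p)P},\qquad\text{where }\ \Sigma_\vartheta=\frac1{1+(1-\vartheta)P\hat\mu}.
$$

As in Section 5.3, both extend analytically to $\operatorname{Re}s>0$ and are bounded there by $C\Gamma$. In particular $\Sigma_\vartheta(p)=0$.

Since $N$ is even, we may define the meromorphic function $Q=(1-\Sigma_{-1})/(1+\Sigma_{-1})$. It satisfies $Q(p)=1$ and $\Sigma_\vartheta=(1-Q)/(1-\vartheta Q)$. Each $\Sigma_\vartheta$ is analytic, so $Q$ omits every $N$-th root of unity other than $1$. In particular it omits the set $Z=\{w:w^{N/2}=-1\}$.

Moreover, $|1-\Sigma_{-1}|\le C\Gamma|s-p||P|$. By (5),

$$
|Q(s)|\le e^{-c\sqrt{|s|}}\quad\text{on }\ \Omega=\{\operatorname{Re}s>0,\ |s|>\omega_*\},\qquad\omega_*=C(K+1)^2.
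$$

**Step 2: Lift to the disc.** Let $\mathcal P$ be the regular ideal hyperbolic polygon with $N/2$ vertices, centered at $0$ in the unit disc $\mathbb D$. It contains the open disc about $0$ of radius

$$
\frac{1-\sin(2\pi/N)}{\cos(2\pi/N)}\ge1-\frac{2\pi}N.
$$

By symmetry, there is a Riemann map $\mathcal P\to\mathbb D$ that fixes $0$ and sends the vertices to $Z$. Repeated Schwarz reflection extends it to a covering map $\varpi$ from $\mathbb D$ onto the Riemann sphere with $Z$ removed.

The half-plane is simply connected, so $Q=\varpi\circ H$ for an analytic $H$ with $|H|<1$. Since $\Omega$ is connected, we can choose the lift with $H(\Omega)\subset\mathcal P$. The Schwarz lemma, applied to the inverse Riemann map, gives $|H|\le|Q|$ on $\Omega$. On the other hand, $Q(p)=1$ implies $H(p)\notin\mathcal P$. By (16),

$$
-\frac CN\le\log|H(p)|\le-c\int_{\omega_*}^\infty\omega^{-3/2}\,d\omega\le-\frac c{K+1}.
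$$

Hence $K+1\ge cN$. ∎

## 6 Conclusion

For identical unstable parabolic agents that are actuated at one end and share only the output at the other, the optimal max-norm tracking gain was determined up to a polynomial factor on every rooted directed graph. Its exponent depends only on the diffusivity, the largest eigenvalue and the depth. A linear periodic relay attains this exponent, and no nonlinear protocol improves it. LTI protocols raise its constant from $1/2$ to $1/\sqrt\pi$. The upper bounds assume an exact model, and the relay also assumes a common clock. The exact polynomial factor, model uncertainty and multidimensional domains are not treated here.
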